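\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{prob}[prop]{Problem}

\def\Aconst{A_{\mathrm{const}}}
\def\Acoord{A_{\mathrm{coord}}}
\def\N{\mathcal N}
\def\D{\mathcal D}

\title{Rolling lockdowns and the limits of coordination\\ in low-prevalence SEIR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linearized SEIR for identical subpopulations joined by a balanced network, meaning that all of them have the same total incoming and outgoing transmission rate. The goal is to maximize long-run average activity while keeping prevalence bounded. Suppose that each link is at least $\rho$ times as strong as its reverse. For every $\rho\in[0,1]$ we find the exact supremum of activity over all such networks and all policies.

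Whenever $\rho<1$, this supremum exceeds the best value available to {\em coordinated} policies, which open and close all subpopulations together. It is approached by a {\em rolling lockdown} that travels around a long ring, and the best network with $n$ subpopulations misses it by an amount of order exactly $1/n$. On the other hand, on a balanced network the gain over constant activity is at most $(1+\gamma)^2/(1+\gamma^2)\le 2$ times the best coordinated gain, where $\gamma$ is the ratio of mean incubation time to mean infectious time. This factor is sharp. We also find the least one-directional linear spreading speed that periodic policies can achieve on a symmetric chain, when their mean activity is too high to stop the epidemic. Here too, rolling lockdowns beat coordination.
\end{abstract}

\section{Introduction}

A society that is holding an epidemic at low prevalence must decide how to distribute its risky activity over time and among its towns, schools and workplaces. Sheffield \cite{She} studied this decision in the linearized SEIR model. For one population he proved that constant policies allow the least activity and that the best policies alternate between the extremes. For several subpopulations he wrote the activity as a reward for oscillation minus a penalty for unequal prevalence. From the form this identity takes for symmetric contacts, he drew the principle that policies should oscillate and should do so together.

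His model also allows asymmetric contacts. How far does the principle extend, and how much can be gained by abandoning it?

Earlier work gives reasons to expect that nothing can be gained. Kortessis et al.\ \cite{Kor} showed that asynchronous control can raise long-run transmission in a two-patch SIR model. For models with one compartment per patch and fixed migration, symmetric or not, Bena\"im, Lobry, Sari and Strickler \cite[Proposition~17]{BLSS} bound the growth rate below by a weighted mean of the time-averaged local rates. The benefit of oscillation in SEIR comes from the incubation stage. For a single population it is also analyzed by Hindes, Bianco and Schwartz \cite{HBS}, and in an equivalent juvenile--adult model by Monmarch\'e, Schreiber and Strickler \cite{MSS}. The latter authors observe separately that asymmetric dispersal can make growth non-monotone in the switching frequency. We are not aware of earlier work that finds the optimum over all schedules for SEIR with asymmetric contacts.

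In this note we find that optimum over the balanced networks with any given bound on asymmetry. Any bias at all, on a long enough ring, lets a travelling wave of closures outperform every coordinated policy. Such waves are asymptotically optimal among all networks in the class. We then show that they can at most double the benefit of oscillation.

The main difficulty is the bound on activity, which must rule out every fine-scale pattern of opening and closing. We prove it by adding terms of zero long-run average to a local growth rate until a pointwise inequality holds, and we match it with a pattern of stripes. This plan is borrowed from the translation method and the laminates of the theory of composites \cite{Mil}; see \cite{Lur} for laminates in space-time. Averaging logarithmic derivatives to bound growth rates is also a standard device, used for example in \cite{CGP}. The new ingredient is the pointwise inequality itself, which rests on Lemma~\ref{lem:edge}.

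\section{Methods}

\subsection{Setup and motivation: linearized SEIR on a balanced network}

We use the model of \cite[Section 3.2]{She}. For $1\le k\le n$, the exposed and infectious fractions of subpopulation $k$ satisfy
\begin{equation}\label{eq:seir}
\dot E_k=-E_k+\beta_k(t)I_k+\sum_{j}\alpha_{j,k}I_j,\qquad \dot I_k=E_k-\gamma I_k .
\end{equation}
Here $\gamma>0$, $\alpha_{j,k}\ge0$ and $\alpha_{k,k}=0$. A {\em policy} is a family of measurable functions $\beta_k:[0,\infty)\to[\beta_-,\beta_+]$, where $0\le\beta_-<\beta_+$. The system is linear and preserves order, so any two solutions with positive initial data stay within constant factors of each other. We therefore normalize $I_k(0)=1$ and $E_k(0)=\gamma$.

For $a>0$ and $\rho\in[0,1]$, let $\N(a,\rho)$ be the set of networks $\alpha$, of any finite size, such that
\[
\sum_j\alpha_{j,k}=\sum_j\alpha_{k,j}=a\quad\text{for all }k,\qquad \alpha_{k,j}\ge\rho\,\alpha_{j,k}\quad\text{for all }j,k.
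\]
The first condition says that the network is {\em balanced}. It removes the obvious reason to treat subpopulations differently, namely that some are better connected than others. The second condition limits asymmetry. It is vacuous when $\rho=0$ and forces symmetry when $\rho=1$. Our main example is the {\em ring} on $\mathbb Z/n\mathbb Z$, $n\ge3$, whose only links are
\[
\alpha_{k-1,k}=a_1:=\frac a{1+\rho},\qquad \alpha_{k+1,k}=a_2:=\frac{\rho a}{1+\rho}.
\]

Define the mean {\em activity} $A_T$ and the {\em openness} $p_T\in[0,1]$ by
\[
A_T=\frac1{nT}\sum_k\int_0^T\beta_k(t)\,dt=\beta_-+p_T(\beta_+-\beta_-).
\]
The {\em long-run activity} is $\limsup_{T\to\infty} A_T$. A policy is {\em sustainable} if every $I_k$, and hence every $E_k$, stays bounded. It is {\em coordinated} if all the $\beta_k$ coincide, which on a balanced network amounts to keeping all the $I_k$ equal. A {\em rolling lockdown} on the ring, with lag $\tau>0$ and open time $\ell$, is the policy
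\[
\beta_k(t)=\begin{cases}\beta_+&\text{if }t-k\tau\in[0,\ell)\pmod{n\tau},\\ \beta_-&\text{otherwise.}\end{cases}
\]
Its long-run openness is $\ell/(n\tau)$.

\subsection{Problem statements}

\begin{prob}\label{prob:growth}
Given the openness, find the least growth rate of the epidemic over all networks in $\N(a,\rho)$ and all policies.
\end{prob}

\begin{prob}\label{prob:activity}
Assume that closing everything shrinks the epidemic and opening everything makes it grow:
\begin{equation}\label{eq:range}
\beta_-<\gamma-a<\beta_+ .
\end{equation}
Let $A(\alpha)$ be the supremum of the long-run activity over sustainable policies on $\alpha$. Find the supremum of $A(\alpha)$ over $\N(a,\rho)$.
\end{prob}

It is convenient to change variables. Put
\[
c=\frac{1+\gamma}2,\qquad y_k=e^{ct}I_k,\qquad b_k=\beta_k+c^2-\gamma,\qquad b_\pm=\beta_\pm+c^2-\gamma\ge0 .
\]
Then \eqref{eq:seir} becomes
\begin{equation}\label{eq:y}
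\ddot y_k=b_k(t)y_k+\sum_j\alpha_{j,k}y_j,\qquad y_k(0)=1,\quad \dot y_k(0)=c .
\end{equation}
In particular $y_k$ and $\dot y_k$ stay positive. We write $X_k=\log y_k$ and $W_k=\dot X_k>0$.

Problem~\ref{prob:activity} has two benchmarks. The constant policy $\beta_k=\gamma-a$ holds prevalence steady and has activity $\Aconst=\gamma-a$. For coordinated policies, \eqref{eq:y} reduces to $\ddot y=(b+a)y$. Let $u_\pm=\sqrt{b_\pm+a}$, so that \eqref{eq:range} reads $u_-<c<u_+$. Since $\frac d{dt}\log(y\dot y)=W+(b+a)/W\ge2\sqrt{b+a}$, concavity of the square root gives
\begin{equation}\label{eq:coordgrowth}
\tfrac12\log\bigl(y(T)\dot y(T)\bigr)\ge T\bigl(p_Tu_++(1-p_T)u_-\bigr)+\tfrac12\log c .
\end{equation}
Slow alternation approaches this rate, because $\dot y+u_\pm y$ grows at rate exactly $u_\pm$ while $b=b_\pm$, and each switch costs a factor of at most $u_+/u_-$. So the critical openness solves $pu_++(1-p)u_-=c$, and the supremum of activity over sustainable coordinated policies is
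\begin{equation}\label{eq:coord}
\Acoord=\Aconst+(u_+-c)(c-u_-).
\end{equation}
This is the long-run form of the single-population solution in \cite{She}.

\subsection{Physics analogy}

In the racecar picture of \cite{She}, $X_k$ is the position of a car, $W_k$ is its speed, and activity is fuel burned. Car $j$ pushes car $k$ with force $\alpha_{j,k}e^{X_j-X_k}$. Dividing \eqref{eq:y} by $y_k$ gives
\[
b_k=\dot W_k+W_k^2-\sum_j\alpha_{j,k}e^{X_j-X_k}.
\]
At a given mean speed, fuel use thus increases with the variance of the speeds and decreases with the total push. On a balanced network, Jensen's inequality shows that the total push is least when the cars drive abreast. This seems to favor coordination whether or not $\alpha$ is symmetric.

However, the pushes also determine which speeds can be reached. Suppose that on the ring each car repeats the moves of car $k-1$ after a delay $\tau$, as seen from a frame moving at the mean speed. During a fast stretch it trails that car, and during a slow stretch it leads. If $a_1>a_2$, it is pushed harder when it wants to go fast and less hard when it wants to go slowly. The range of speeds widens at first order in $\tau$, while the total push grows only at second order.

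To quantify this, note that when consecutive gaps $X_{k-1}-X_k$ all equal $x$, the push on a car is
\[
m(x)=a_1e^x+a_2e^{-x},
\]
and its steady speed is $\sqrt{b+m(x)}$. The gaps around the ring sum to zero. This suggests defining, for $0<p<1$,
\begin{equation}\label{eq:Lambda}
\Lambda(p)=\min_{px_++(1-p)x_-=0}\Bigl\{p\sqrt{b_++m(x_+)}+(1-p)\sqrt{b_-+m(x_-)}\Bigr\}.
\end{equation}
This formula ignores transients, rapid switching, and every network other than the ring. Our first result is that none of these can improve on it.

\section{Results}

\subsection{Growth minimizers and activity maximizers}

The answer to Problem~\ref{prob:growth} is $\Lambda(p)-c$. Assumption \eqref{eq:range} is not needed here.

\begin{prop}\label{prop:growth}
\begin{enumerate}
\item[(i)] There is a constant $C$, depending only on $\gamma$ and $\rho$, such that for every network in $\N(a,\rho)$, every policy, and every $T$ with $0<p_T<1$,
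\[
\frac1n\sum_k\log\bigl(E_k(T)+I_k(T)\bigr)\ge\bigl(\Lambda(p_T)-c\bigr)T-C .
\]
\item[(ii)] Let $\rho<1$ and $0<p<1$. There are constants $\tau,C'>0$ such that, for all large $n$, the rolling lockdown on the ring with lag $\tau$ and long-run openness $p-C'/n$ satisfies $E_k(t)+I_k(t)=O(e^{(\Lambda(p)-c)t})$ as $t\to\infty$.
\item[(iii)] For $0<p<1$ we have $\Lambda(p)\le pu_++(1-p)u_-$, with equality if and only if $\rho=1$.
\end{enumerate}
\end{prop}

Under \eqref{eq:range} there is a unique $p^*\in(0,1)$ with $\Lambda(p^*)=c$; see Appendix~\ref{app:Lambda}. Write $A^*_\rho=\beta_-+p^*(\beta_+-\beta_-)$. This is the answer to Problem~\ref{prob:activity}.

\begin{prop}\label{prop:activity}
Assume \eqref{eq:range}. Then $\sup_{\alpha\in\N(a,\rho)}A(\alpha)=A^*_\rho$. We have $A^*_1=\Acoord$, and $A^*_\rho>\Acoord$ for every $\rho<1$. For $\rho<1$ there are constants $C_1,C_2>0$, independent of $n$, with the following properties. Every network in $\N(a,\rho)$ with $n$ subpopulations satisfies
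\[
A(\alpha)\le A^*_\rho-C_1/n,
\]
and for all large $n$ the ring has a sustainable rolling lockdown with long-run activity at least $A^*_\rho-C_2/n$.
\end{prop}

For example, take $\gamma=1$, $\beta_-=0$, $\beta_+=3/2$, $a=\sqrt3/4$ and $\rho=0$. At $p=1/2$ the minimum in \eqref{eq:Lambda} is attained at $x_\pm=\pm\frac12\log3$, with speeds $3/2$ and $1/2$. Hence $p^*=1/2$, and
\[
\Aconst\approx0.567,\qquad\Acoord\approx0.700,\qquad A^*_0=0.75 .
\]
The corresponding rolling lockdown has a lag of $\log3$ mean incubation times.

\subsection{The cost of coordination}

The next result says how much of the benefit of oscillation can be lost by insisting on coordination.

\begin{prop}\label{prop:factor}
Assume \eqref{eq:range}. Every balanced network satisfies
\[
A(\alpha)-\Aconst\le\frac{(1+\gamma)^2}{1+\gamma^2}\,\bigl(\Acoord-\Aconst\bigr).
\]
For each $\gamma>0$, no smaller factor is valid for all $a$ and $\beta_\pm$ satisfying \eqref{eq:range} and all $\alpha\in\N(a,0)$.
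\end{prop}

The factor is at most $2$, with equality when $\gamma=1$. It is approached on long one-way rings when nearly all transmission occurs between subpopulations and the range $[\beta_-,\beta_+]$ is narrow.

\subsection{Spreading along a symmetric chain}

A gradient in prevalence acts like a bias in the contacts, so rolling lockdowns also matter for symmetric networks. Consider \eqref{eq:seir} on $\mathbb Z$ with $\alpha_{k\pm1,k}=a/2$ and no other links, under a policy that is periodic in both $k$ and $t$. For $\xi>0$, start from $(E_k,I_k)=e^{-\xi k}(\gamma,1)$ and define
\[
\lambda(\xi)=\limsup_{t\to\infty}\frac1t\log\sup_ke^{\xi k}\bigl(E_k(t)+I_k(t)\bigr),\qquad w=\inf_{\xi>0}\frac{\lambda(\xi)}\xi .
\]
This is the usual formula for the rightward {\em linear spreading speed} (compare \cite{Wei}), and we take it as the definition.

\begin{prop}\label{prop:speed}
Fix $p\in(0,1)$ with $pu_++(1-p)u_->c$. The infimum of $w$ over periodic policies with long-run openness $p$ is
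\begin{equation}\label{eq:speed}
\inf_{ps_++(1-p)s_->0}\frac{p\sqrt{b_++a\cosh s_+}+(1-p)\sqrt{b_-+a\cosh s_-}-c}{ps_++(1-p)s_-}.
\end{equation}
It is approached by rolling lockdowns, and it is strictly smaller than the infimum over coordinated periodic policies with the same openness.
\end{prop}

All four propositions are proved in Appendix~\ref{app:proofs}.

\section{Discussion}

Under a rolling lockdown, the number of open subpopulations never varies by more than one. So on a long biased ring, a nearly optimal policy has almost constant total activity and treats different places differently at every moment. This reverses the advice that \cite{She} draws from symmetric contacts, although each subpopulation still oscillates between the extremes.

The incubation stage is essential. In the SIR version $\dot I_k=(\beta_k-\gamma)I_k+\sum_j\alpha_{j,k}I_j$, Jensen's inequality gives $\frac d{dt}\sum_k\log I_k\ge\sum_k(\beta_k+a-\gamma)$ on any balanced network, and nothing beats the constant policy.

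Our results have several restrictions. The subpopulations are identical and the network is balanced. We require prevalence to stay bounded but do not confine it to a prescribed corridor, and the period of the rolling lockdown grows with $n$. A particular asymmetric network may fall well short of $A^*_\rho$, and we do not determine which ones beat $\Acoord$. Proposition~\ref{prop:speed} concerns spread in one chosen direction.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{The function $\Lambda$}\label{app:Lambda}

Let $f_\pm=\sqrt{b_\pm+m}$ and $\bar a=2\sqrt{a_1a_2}$. We have $m''=m$ and $m^2-(m')^2=\bar a^2$, so
\[
2f_\pm f_\pm''=m-\frac{(m')^2}{2f_\pm^2}\ge \frac m2>0 .
\]
Thus $f_\pm$ are positive and strictly convex, and they tend to infinity at $+\infty$. Fix $p\in(0,1)$. Then \eqref{eq:Lambda} has a unique minimizer, which we denote by $(x_+,x_-)$ from now on, and $f_+'(x_+)=f_-'(x_-)=:\theta$. Put
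\[
v_\pm=f_\pm(x_\pm),\qquad h_\pm=v_\pm-\theta x_\pm=\min_x\bigl(f_\pm(x)-\theta x\bigr).
\]
Since $f_+>f_-$, we have $h_+>h_-$. Also $m'(x_\pm)=2\theta v_\pm$, and therefore
\begin{equation}\label{eq:v}
v_\pm^2=b_\pm+M(v_\pm),\qquad\text{where } M(v):=\sqrt{\bar a^2+4\theta^2v^2}.
\end{equation}
The ratio $(b+M(v))/v^2$ increases with $b$ and decreases with $v$, so $v_+>v_-$.

\begin{proof}[Proof of Proposition~\ref{prop:growth}(iii)]
The point $(0,0)$ gives the value $pu_++(1-p)u_-$ in \eqref{eq:Lambda}. If $\rho=1$, it is the minimizer and $\theta=0$. If $\rho<1$, then $m'>0$ on $[0,\infty)$. One of $x_\pm$ is nonnegative, so $\theta>0$. Then $m'(x_+)>m'(x_-)$, which forces $x_-<0<x_+$. So $(0,0)$ is not the minimizer.
\end{proof}

For any $p'\in(0,1)$ and any real $\vartheta$, the definition of $\Lambda$ gives
\begin{equation}\label{eq:dual}
\Lambda(p')\ge p'\inf_x\bigl(f_+(x)-\vartheta x\bigr)+(1-p')\inf_x\bigl(f_-(x)-\vartheta x\bigr).
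\end{equation}
With $\vartheta=\theta$, equality holds at $p'=p$. So $\Lambda$ has a supporting line of positive slope at every point, and is therefore convex, continuous and strictly increasing. With $\vartheta=f_+'(0)$, the first infimum is $u_+$ and the second is finite. Hence $\Lambda(1^-)\ge u_+$, while $\Lambda(0^+)\le u_-$. This proves that $p^*$ exists and is unique under \eqref{eq:range}.

\subsection{A pointwise inequality}

We keep $p$ and the associated quantities fixed. The first lemma gives a lower bound on the cost of travelling at a speed other than $v_\pm$.

\begin{lem}\label{lem:site}
For either sign, all $W>0$ and all real $x$,
\[
S_\pm(W,x):=W+\frac{b_\pm+m(x)}W-2\theta x-2h_\pm-\frac{\bar a}{v_-^2}\,\frac{(W-v_\pm)^2}W\ \ge\ 0 .
\]
If $\rho<1$ and $S_\pm(W,x)\to0$ along a sequence, then $(W,x)\to(v_\pm,x_\pm)$.
\end{lem}

\begin{proof}
For fixed $W$, the minimum over $x$ is attained where $m'(x)=2\theta W$, and there $m(x)=M(W)$. Call the minimum $\Sigma_\pm(W)$. Then $\Sigma_\pm(v_\pm)=0$. The function
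\[
\chi(W)=1-\frac{M(W)-\bar a}{W^2}=1-\frac{4\theta^2}{M(W)+\bar a}
\]
is nondecreasing, and \eqref{eq:v} gives $\chi(v_\pm)=(b_\pm+\bar a)/v_\pm^2$. In particular $\chi(v_+)\ge\chi(v_-)\ge\bar a/v_-^2$. Differentiating,
\[
\Sigma_\pm'(W)=\Bigl(\chi(v_\pm)-\frac{\bar a}{v_-^2}\Bigr)\Bigl(1-\frac{v_\pm^2}{W^2}\Bigr)+\chi(W)-\chi(v_\pm).
\]
This is nonpositive for $W<v_\pm$ and nonnegative for $W>v_\pm$, so $\Sigma_\pm\ge0$. If $\rho<1$ then $\theta>0$, and both signs are strict. So $S_\pm\to0$ forces $W\to v_\pm$. Strict convexity and coercivity in $x$ then force $x\to x_\pm$.
\end{proof}

The second lemma allows us to replace the two gaps on either side of a car by a single gap. The errors will be a time derivative and a term that Lemma~\ref{lem:site} absorbs.

\begin{lem}\label{lem:edge}
Let $0<r<1$ and $\eta=(1-r)/(1+r)$. There are a measurable $\pi:\mathbb R\to[0,1]$ and a continuous, odd, strictly increasing $\zeta$ with $|\zeta|\le2/(1+r)$ such that the following holds. For real $s,\tilde s$, put
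\begin{equation}\label{eq:H}
\Delta=\zeta(\tilde s)-\zeta(s),\qquad\bar s=\tilde s+\int_{\tilde s}^s\pi,\qquad H=e^s+e^{-\tilde s}+\Delta-2\cosh\bar s .
\end{equation}
Then $H\ge\eta\Delta^2/8$, and for every real $z$,
\[
Q:=H-(1-r)\Delta z+(2-r\Delta)z^2\ \ge\ 0 .
\]
\end{lem}

\begin{proof}
We interpolate between two pairs of functions. Let
\[
\zeta_0(s)=\int_0^se^{-|u|}du,\qquad\zeta_1(s)=\int_0^se^{-|u|/2}du,\qquad\pi_i(u)=\frac{e^u-\zeta_i'(u)}{2\sinh u},
\]
with $\pi_i(0)=1/2$. Then $\pi_i(-u)=1-\pi_i(u)$. For $u>0$ we have $\pi_0(u)=1$ and
\begin{equation}\label{eq:pi1}
0<1-\pi_1(u)=\frac{\zeta_1'(u)\,\zeta_1(u)}{4\sinh u}\le\frac{\zeta_1'(u)}4 .
\end{equation}
Define $\Delta_i,\bar s_i,H_i$ by \eqref{eq:H}, using $(\zeta_i,\pi_i)$. Direct integration gives
\begin{equation}\label{eq:Hint}
H_i=\int_{\bar s_i}^s2\pi_i(u)(\sinh u-\sinh\bar s_i)\,du+\int_{\bar s_i}^{\tilde s}2\bigl(1-\pi_i(u)\bigr)(\sinh u-\sinh\bar s_i)\,du ,
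\end{equation}
where the terms containing $\sinh\bar s_i$ cancel by the definition of $\bar s_i$. Both integrals are nonnegative, so $H_0\ge0$.

{\em Step 1: $H_1\ge\Delta_1^2/8$.} First suppose $s\le0\le\tilde s$. Let $d=-\zeta_1(s)$ and $\tilde d=\zeta_1(\tilde s)$, which lie in $[0,2)$. Then $e^s=(1-d/2)^2$, $e^{-\tilde s}=(1-\tilde d/2)^2$ and $\Delta_1=d+\tilde d$. Also $\bar s_1=\int_{-s}^{\tilde s}(1-\pi_1)$, so \eqref{eq:pi1} gives $|\bar s_1|\le|d-\tilde d|/4\le1/2$. Hence
\[
H_1=\frac{d^2+\tilde d^2}4-2(\cosh\bar s_1-1)\ge\frac{d^2+\tilde d^2}4-2\bar s_1^2\ge\frac{(d+\tilde d)^2}8 .
\]

Now suppose that $s\le0\le\tilde s$ fails. Replacing $(s,\tilde s)$ by $(-\tilde s,-s)$ preserves this case, preserves $H_1$ and $\Delta_1$, and changes the sign of $\bar s_1$. So we may assume $\bar s_1\ge0$. Then $s>0$. Indeed, otherwise $\tilde s<0$, and $\bar s_1$ would be negative, since it is a convex combination of $s$ and $\tilde s$ with positive weights.

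We claim that the weight $\nu(u)$ in each integral of \eqref{eq:Hint}, namely $2\pi_1(u)$ or $2(1-\pi_1(u))$, satisfies
\[
\nu(u)\,|\sinh u-\sinh\bar s_1|\ge\tfrac12\zeta_1'(u)\,|\zeta_1(u)-\zeta_1(\bar s_1)|
\]
on the range of integration. This is clear when $\nu(u)\ge1$, because $\zeta_1'\le1\le\cosh$. That covers the whole first integral and the part of the second with $u\le0$. For the part with $u>0$, by \eqref{eq:pi1} the claim reads
\[
\frac{\zeta_1(u)}{\sinh u}\ge\frac{\zeta_1(u)-\zeta_1(\bar s_1)}{\sinh u-\sinh\bar s_1}.
\]
This holds because $\zeta_1\circ\sinh^{-1}$ is concave on $[0,\infty)$ and vanishes at $0$. Integrating the claim gives
\[
H_1\ge\tfrac14\bigl(\zeta_1(s)-\zeta_1(\bar s_1)\bigr)^2+\tfrac14\bigl(\zeta_1(\tilde s)-\zeta_1(\bar s_1)\bigr)^2\ge\Delta_1^2/8 .
\]

{\em Step 2: interpolation.} Take $\zeta=\eta\zeta_1+(1-\eta)\zeta_0$ and $\pi=\eta\pi_1+(1-\eta)\pi_0$. Then $|\zeta|\le1+\eta=2/(1+r)$, which implies $2-r\Delta>0$. Write $\Delta_1=4t$. By convexity of $\cosh$,
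\[
H\ge\eta H_1+(1-\eta)H_0\ge2\eta t^2 .
\]
Since $\zeta_0'\le\zeta_1'$, the number $\Delta$ lies between $0$ and $4t$. This proves $H\ge\eta\Delta^2/8$. By the discriminant criterion, $Q\ge0$ will follow from
\begin{equation}\label{eq:disc}
8t^2(2-r\Delta)-(1-r^2)\Delta^2\ge0 .
\end{equation}
This is clear if $t\le0$. Suppose $t>0$. We have $d\zeta_0/d\zeta_1=1-|\zeta_1|/2$, and the integral of $|u|$ over an interval of length $4t$ is at least $4t^2$. So $\Delta_0\le4t-2t^2$, and
\[
0\le\Delta\le4t\Bigl(1-\frac{rt}{1+r}\Bigr).
\]
The left side of \eqref{eq:disc} decreases in $\Delta\ge0$. At this upper bound it equals $16r^2t^2(1-t)^2\ge0$.
\end{proof}

We now combine the two lemmas. If $\rho>0$, let $\xi=\frac12\log(1/\rho)$, so that $a_1=\frac{\bar a}2e^\xi$, $a_2=\frac{\bar a}2e^{-\xi}$ and $m(x)=\bar a\cosh(x+\xi)$. Apply Lemma~\ref{lem:edge} with $r=v_-/v_+$, and set
\[
K(x)=\frac{\bar a}{2v_+v_-}\,\zeta(x+\xi),\qquad\Pi(x)=\int_0^{x+\xi}\pi .
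\]
Since $\bar a\le v_-^2$, we have $|K|\le1/2$. If $\rho=0$, set $\xi=0$, $K=0$ and $\Pi(x)=x$. In both cases write $\bar x=\tilde x+\Pi(x)-\Pi(\tilde x)$, which lies between $x$ and $\tilde x$. Let $h$ be the affine function with $h(b_\pm)=h_\pm$, and define
\begin{equation}\label{eq:D}
\D=W+\frac{b+a_1e^x+a_2e^{-\tilde x}}W-2h(b)-2\theta\bar x-(v_++v_--W)\bigl(K(x)-K(\tilde x)\bigr).
\end{equation}

\begin{lem}\label{lem:D}
We have $\D\ge0$ for all $W>0$, $b\in[b_-,b_+]$ and real $x,\tilde x$. If $\rho<1$ and $0<v'<v_+$, then there is an $\epsilon>0$ such that $\D\ge\epsilon$ whenever, in addition, $W\le v'$ and $\tilde x\le0\le x$.
\end{lem}

\begin{proof}
As $\D$ is affine in $b$, it suffices to treat $b=b_\pm$. If $\rho=0$, then $\D=S_\pm(W,x)$. If $\rho>0$, take $s=x+\xi$ and $\tilde s=\tilde x+\xi$ in Lemma~\ref{lem:edge}, so that $\bar s=\bar x+\xi$. The definition of $Q$ can be rewritten as
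\[
e^s+e^{-\tilde s}=2\cosh\bar s-2z^2-(1-z)(1+rz)\Delta+Q .
\]
Choose $z=(v_--W)/v_-$ if $b=b_-$, and $z=(W-v_+)/v_-$ if $b=b_+$. In both cases
\[
z^2=\frac{(W-v_\pm)^2}{v_-^2},\qquad(1-z)(1+rz)=\frac{W(v_++v_--W)}{v_+v_-}.
\]
Multiplying the identity by $\bar a/(2W)$ and substituting in \eqref{eq:D} yields
\[
\D=S_\pm(W,\bar x)+\frac{\bar a}{2W}\,Q\ \ge\ 0 .
\]

For the second assertion, suppose that $\D\to0$ along a sequence with $W\le v'$, $\tilde x\le0\le x$ and a fixed sign. By Lemma~\ref{lem:site}, $(W,\bar x)\to(v_\pm,x_\pm)$. Since $v'<v_+$, the sign is minus, and $\bar x\to x_-<0$. If $\rho=0$, this contradicts $\bar x=x\ge0$. If $\rho>0$, then $Q\to0$ and $z\to0$, so $H\to0$ and hence $\Delta\to0$. Because $\tilde x\le0\le x$ and $\zeta$ is strictly increasing, $x$ and $\tilde x$ both tend to $0$. So $\bar x\to0$, which is again a contradiction.
\end{proof}

\subsection{Growth and activity}

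\begin{proof}[Proof of Proposition~\ref{prop:growth}(i)]
Every $\alpha\in\N(a,\rho)$ can be written as
\[
\alpha_{j,k}=a_1P_{kj}+a_2P_{jk}
\]
with $P$ doubly stochastic. Take $P_{kj}=(\alpha_{j,k}-\rho\alpha_{k,j})/(a(1-\rho))$ if $\rho<1$, and $P=\alpha/a$ if $\rho=1$. Choose a random triple $(i,k,j)$ with probability $P_{ik}P_{kj}/n$. Each coordinate is uniform, and $(i,k)$ has the same law as $(k,j)$.

At time $t$, evaluate \eqref{eq:D} at
\[
W=W_k,\qquad b=b_k,\qquad x=X_j-X_k,\qquad\tilde x=X_k-X_i ,
\]
and take expectations. By \eqref{eq:y}, the conditional expectation of the first two terms given $k$ is
\[
\frac{\dot y_k}{y_k}+\frac{\ddot y_k}{\dot y_k}=\frac d{dt}\log(y_k\dot y_k).
\]
The gaps $x$ and $\tilde x$ have the same law and mean zero, so $\mathbb E\bar x=0$. Since $(W_k,\tilde x)$ has the same law as $(W_j,x)$,
\[
\mathbb E\Bigl[(v_++v_--W_k)\bigl(K(x)-K(\tilde x)\bigr)\Bigr]=\mathbb E\bigl[(W_j-W_k)K(x)\bigr]=\frac d{dt}\,\mathbb EZ(x),
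\]
where $Z(x)=\int_{-\xi}^xK$. Thus, for almost every $t$,
\[
\frac d{dt}\,\mathbb E\bigl[\log(y_k\dot y_k)-Z(x)\bigr]=2\,\mathbb Eh(b_k)+\mathbb E\D .
\]
We have $Z\ge0$ because $\zeta$ is odd and increasing. At time $0$ we have $x=0$, $Z(0)\le\xi/2$ and $y_k\dot y_k=c$. Finally,
\[
y_k\dot y_k=e^{2ct}I_k\bigl(E_k+\tfrac{1-\gamma}2I_k\bigr)\le e^{2ct}(E_k+I_k)^2.
\]
Integrating, and using $\Lambda(p)=ph_++(1-p)h_-$, we obtain
\begin{multline}\label{eq:main}
\frac1n\sum_k\log\bigl(E_k(T)+I_k(T)\bigr)\\
\ge T\bigl[\Lambda(p)-c+(p_T-p)(h_+-h_-)\bigr]+\frac12\int_0^T\mathbb E\D\,dt+\frac{\log c}2-\frac\xi4 .
\end{multline}
This holds for every $p\in(0,1)$. Take $p=p_T$ and use $\D\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:growth}(ii)]
Put
\[
\bar v=\Lambda(p),\qquad\sigma_\pm=v_\pm-\bar v,\qquad\tau=\frac{x_+-x_-}{v_+-v_-}>0 .
\]
The pairs $\sigma_\pm$ and $x_\pm$ both have weighted mean zero, so $x_\pm=\tau\sigma_\pm$. Hence $\psi(\sigma):=(\bar v+\sigma)^2-m(\tau\sigma)$ satisfies $\psi(\sigma_\pm)=b_\pm$. Moreover
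\[
\psi'(\sigma_+)=2v_+(1-\tau\theta)=2v_+\frac{h_+-h_-}{v_+-v_-}>0 ,
\]
so we can fix $\sigma_1>\sigma_+$ with $\psi(\sigma_1)>b_+$.

Let $L=n\tau$, and let $b_k(t)=b(t-k\tau)$ with $b$ of period $L$. Suppose that $U=(U_1,U_2)$ is positive, Lipschitz and $L$-periodic, and that almost everywhere
\begin{equation}\label{eq:super}
\begin{aligned}
U_1'(s)+\bar vU_1(s)&\ge U_2(s),\\
U_2'(s)+\bar vU_2(s)&\ge b(s)U_1(s)+a_1U_1(s+\tau)+a_2U_1(s-\tau).
\end{aligned}
\end{equation}
Then $e^{\bar vt}U(t-k\tau)$ is a supersolution of the order-preserving first-order system for $(y_k,\dot y_k)$. By comparison, $y_k$ and $\dot y_k$ are $O(e^{\bar vt})$, which is the bound we need. It remains to construct $U$ and $b$.

For $\sigma\ge\sigma_-$, the positive vector $e_\sigma(s)=e^{\sigma s}(1,\bar v+\sigma)$ satisfies the first line of \eqref{eq:super} with equality. In the second line, its left side minus its right side is $(\psi(\sigma)-b(s))e^{\sigma s}$. Define
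\[
F=e_{\sigma_-}+\frac{b_+-b_-}{\psi(\sigma_1)-b_+}\,e_{\sigma_1},\qquad G=Be_{\sigma_+},
\]
with $B$ large enough that $G\ge F$ on $[-\tau,\tau]$. Inequalities and minima of vectors are taken componentwise. At any $s\ge0$, both $F$ and $G$ satisfy \eqref{eq:super} for every value $b(s)\le b_+$. Every translate of $F$ satisfies \eqref{eq:super} wherever $b(s)=b_-$. On $[-\tau,L+\tau]$ let
\[
U(s)=\min\{F(s),\,G(s),\,F(s-L)\}.
\]
Since $\sigma_-<0<\sigma_+$, for large $L$ this equals $F(s)$ on $[-\tau,\tau]$ and $F(s-L)$ on $[L-\tau,L+\tau]$. So $U$ extends to an $L$-periodic function. Next,
\[
\sigma_-(s-L)-\sigma_+s=(\sigma_+-\sigma_-)(pL-s).
\]
Hence there is a constant $C''>0$, independent of $n$, such that $F(s-L)>G(s)$ in both components whenever $s<\ell:=pL-C''$. Set $b=b_+$ on $[0,\ell)$ and $b=b_-$ on $[\ell,L)$.

At each $s\in[0,L)$, any of the three functions that attains a component of the minimum satisfies \eqref{eq:super}. Almost everywhere, the derivative of that component of $U$ agrees with the derivative of the attaining function. The right sides of \eqref{eq:super} can only decrease when that function is replaced by $U$. So $U$ satisfies \eqref{eq:super}, and the long-run openness is $p-C''/(n\tau)$.
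\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:activity}]
Take $p=p^*$ in \eqref{eq:main}. For a sustainable policy the left side is bounded above, so
\begin{equation}\label{eq:defect}
(p_T-p^*)(h_+-h_-)+\frac1{2T}\int_0^T\mathbb E\D\,dt\le O(1/T).
\end{equation}
This gives $A(\alpha)\le A^*_\rho$. The comparisons with $\Acoord$ follow from Proposition~\ref{prop:growth}(iii) and the monotonicity of $\Lambda$. For $\rho=1$ the bound is therefore approached by coordinated policies. For $\rho<1$, Proposition~\ref{prop:growth}(ii) at $p=p^*$ supplies the rolling lockdowns.

It remains to prove the loss of $C_1/n$ when $\rho<1$. As $c=\Lambda(p^*)<v_+$, we can fix $v'\in(c,v_+)$ and take $\epsilon$ from Lemma~\ref{lem:D}. Neither depends on the network. Follow the last car, whose position is $\mu(t)=\min_kX_k(t)$. This function is increasing and locally Lipschitz, and sustainability gives $\mu(T)\le cT+O(1)$. So $\dot\mu\le v'$ on a subset of $[0,T]$ of measure at least $(1-c/v')T-O(1)$.

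At almost every time in this subset, a minimizing index $k$ has $W_k=\dot\mu\le v'$, and it has $\tilde x\le0\le x$ for all $i$ and $j$. At those times $\mathbb E\D\ge\epsilon/n$. Now \eqref{eq:defect} gives
\[
\limsup_{T\to\infty}p_T\le p^*-\frac{\epsilon\,(1-c/v')}{2(h_+-h_-)\,n}.\qedhere
\]
\end{proof}

\subsection{The sharp factor and the spreading speed}

\begin{proof}[Proof of Proposition~\ref{prop:factor}]
By Proposition~\ref{prop:activity}, it suffices to compare $A^*_0$ with $\Acoord$. Divide $a$, $b_\pm$ and all activities by $c^2$, and all speeds by $c$, so that the critical speed is $1$. Write $2\omega$ for the rescaled value of $a$, and set
\[
\omega_*=\frac{2\gamma}{(1+\gamma)^2}\le\frac12,\qquad\kappa=\frac1{1-\omega_*}=\frac{(1+\gamma)^2}{1+\gamma^2},\qquad\delta=\kappa-1=\omega_*\kappa .
\]
Our assumptions give $\omega<\omega_*$ and $b_-\ge1-2\omega_*$. Write $u_\pm=1\pm z_\pm$, so that $z_+>0$ and $0<z_-<1$. By \eqref{eq:coord}, the coordinated gain is $z_+z_-$. For $u\ge u_-$ let
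\[
g(u)=\min_x\Bigl\{\sqrt{u^2+2\omega(e^x-1)}-\omega x\Bigr\}.
\]
At the minimizer the square root equals $e^x$. Call this common value $v$. Then $v^2-u^2=2\omega(v-1)$, and $v$ increases with $u$. Also $v=g=1$ at $u=1$, and $g'(u)=u/v$. We bound $u-g(u)$ on each side of $1$.

For $u=1+z\ge1$ we have
\[
0\le v-u=\frac{2\omega(v-1)}{v+u}\le\omega(v-1),
\]
so $v\le1+\kappa z$. Therefore
\[
1-g'(u)\le\frac{2\omega(v-1)}{v(v+1)}\le\frac\omega2\Bigl(1-\frac1{v^2}\Bigr)\le\frac{\omega_*}2\Bigl(1-\frac1{(1+\kappa z)^2}\Bigr).
\]
Integrating gives
\begin{equation}\label{eq:gplus}
g(u_+)\ge1+z_+R_+,\qquad R_+:=1-\frac{\delta z_+}{2(1+\kappa z_+)} .
\end{equation}

For $u=u_-$ the minimizer $x$ is negative. Put $J=2\omega(e^x-1-x)$. The relation between $u$ and $v$ gives
\[
2\bigl(u_--g(u_-)\bigr)=(1-v)^2-z_-^2-J .
\]
For $s\le0$ we have $b_-+2\omega e^s\le1$, and so $2\omega e^s/(b_-+2\omega e^s)\le1-b_-\le2\omega_*$. Hence
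\[
0\le u_--v=\int_x^0\frac{\omega e^s\,ds}{\sqrt{b_-+2\omega e^s}}\le2\sqrt{\omega\omega_*}\,(1-e^{x/2}).
\]
The function $e^x-1-x-2(1-e^{x/2})^2$ vanishes at $0$ and has derivative $-(1-e^{x/2})^2$, so it is nonnegative for $x\le0$. It follows that $(u_--v)^2\le\omega_*J$. By Cauchy--Schwarz,
\[
(1-v)^2\le\frac{z_-^2}{1-\omega_*}+\frac{(u_--v)^2}{\omega_*}\le\kappa z_-^2+J .
\]
Thus
\begin{equation}\label{eq:gminus}
g(u_-)\ge1-z_-R_-,\qquad R_-:=1+\frac{\delta z_-}2 .
\end{equation}

Write $p=p^*$ and $q=1-p$. By \eqref{eq:dual} with $\vartheta=\omega$, we have $pg(u_+)+qg(u_-)\le1$. So \eqref{eq:gplus} and \eqref{eq:gminus} give $pz_+R_+\le qz_-R_-$. The gain $A^*_0-\Aconst$ equals $pu_+^2+qu_-^2-1$, and
\[
pu_+^2+qu_-^2-1-\kappa z_+z_-=pz_+N_+-qz_-N_-,
\]
where $N_+=2+z_+-\kappa z_-$ and $N_-=2-z_-+\kappa z_+>0$. Expanding, and using $N_-/(1+\kappa z_+)\le2-z_-$, we find
\[
R_-N_+\le2+z_+-z_-+\tfrac12\delta z_+z_-\le R_+N_- .
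\]
Hence $pz_+N_+\le pz_+R_+N_-/R_-\le qz_-N_-$, which proves the bound.

For sharpness, fix $0<\omega<\omega_*$ and let $b_\pm=(1\pm\epsilon)^2-2\omega e^{\pm\epsilon}$. For small $\epsilon>0$ these values satisfy $\beta_-\ge0$ and \eqref{eq:range}. The gaps $\pm\epsilon$ in \eqref{eq:Lambda} show that $\Lambda(1/2)\le1$, so $p^*\ge1/2$. The gain is therefore at least
\[
\tfrac12(b_++b_-)+2\omega-1=(1-\omega)\epsilon^2+O(\epsilon^4).
\]
On the other hand $z_\pm=(1-\omega)\epsilon+O(\epsilon^2)$. So the ratio of the two gains is at least $(1-\omega)^{-1}-O(\epsilon)$. Let $\epsilon\to0$ and then $\omega\to\omega_*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:speed}]
Let $n\ge3$ be a spatial period of the policy. The quantities $e^{\xi k}(E_k,I_k)$ are $n$-periodic in $k$, and they solve \eqref{eq:seir} on the ring with $a_1=\frac a2e^\xi$ and $a_2=\frac a2e^{-\xi}$. This ring belongs to $\N(a\cosh\xi,e^{-2\xi})$ and has $m(x)=a\cosh(x+\xi)$. Let $\Lambda_\xi$ be the corresponding function \eqref{eq:Lambda}. Then \eqref{eq:speed} equals $\inf_{\xi>0}(\Lambda_\xi(p)-c)/\xi$.

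Proposition~\ref{prop:growth}(i) gives $\lambda(\xi)\ge\Lambda_\xi(p)-c$ for every $\xi>0$, which is the lower bound. Conversely, fix $\xi$ and $p'\in(p,1)$. Proposition~\ref{prop:growth}(ii) gives a rolling lockdown with openness above $p$ and $\lambda(\xi)\le\Lambda_\xi(p')-c$. Shortening its open time until the openness is $p$ cannot increase $\lambda(\xi)$. Let $p'\downarrow p$ and take the infimum over $\xi$.

For a coordinated policy, \eqref{eq:coordgrowth} on the same ring gives
\[
\frac{\lambda(\xi)}\xi\ge\frac{p\sqrt{b_++a\cosh\xi}+(1-p)\sqrt{b_-+a\cosh\xi}-c}\xi .
\]
The right side tends to infinity as $\xi\to\infty$, and also as $\xi\to0$ because $pu_++(1-p)u_->c$. So it attains its minimum at some $\xi_0>0$. By Proposition~\ref{prop:growth}(iii), this minimum is strictly larger than $(\Lambda_{\xi_0}(p)-c)/\xi_0$.
\end{proof}

\end{document}
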